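\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Strict Hierarchy for\\ Quantum Channel Certification to Unitary}
\author{Claude}
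\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, and Zhang (ICALP 2026) showed that the number of queries needed to tell whether a $d$-dimensional channel equals a given unitary channel, or is at diamond distance at least $\eps$ from it, is
\begin{enumerate}[label=(\roman*)]
\item $\Theta(d/\eps^2)$ with incoherent access;
\item $\Theta(d/\eps)$ with coherent access;
\item $\Theta(\sqrt d/\eps)$ with source-code access.
\end{enumerate}
They took the lower bounds from three other papers. We prove all six bounds with elementary linear algebra. Their multiscale coherent algorithm is replaced by applying the channel a random number of times, and its analysis by one telescoping identity. The three lower bounds follow from one hybrid lemma. In particular, the incoherent lower bound needs no Haar integrals, entropy, or martingales.
\end{abstract}

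\section{Introduction}

Before relying on a quantum gate, one would like evidence that it works. Tomography provides such evidence, but it costs $\Theta(d^2/\eps)$ queries even when the device is known to be unitary \cite{HKOT23}. Certification \cite{FFGO23,RAS24,JO26,CWZ26} asks for a single bit and is much cheaper.

\paragraph{Quantum channel certification to unitary.}
A tester knows a unitary channel $\cU(\rho)=U\rho U^\dagger$ on a $d$-dimensional register $\mathsf A$, and can query an arbitrary channel $\cE$ on $\mathsf A$. With probability at least $2/3$, it must
\[
\text{accept if } \cE=\cU,
\qquad\text{and}\qquad
\text{reject if } \norm{\cE-\cU}_\diamond\ge\eps .
\]

\paragraph{Access models.}
We use the three models of \cite{CWZ26}.
\begin{enumerate}
\item \textbf{Incoherent access.} In each round the tester prepares a state of $\mathsf A$ and an ancilla, applies $\cE$ once, and measures. The state and the measurement may depend on earlier outcomes, but no quantum system survives the round.
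\item \textbf{Coherent access.} The tester has a quantum memory and may act on it arbitrarily between queries.
\item \textbf{Source-code access.} The tester may also apply $W$ and $W^\dagger$, possibly controlled, where $W$ is a black-box unitary with $\cE(\rho)=\tr_{\mathsf B}\bigl(W(\rho\otimes\proj0_{\mathsf B})W^\dagger\bigr)$.
\end{enumerate}

\subsection{Main results}

We give a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem 1.1]{CWZ26}}]\label{thm:main}
Let $d\ge2$ and $0<\eps\le2$. For every target $\cU$, the query complexity of certification is
\begin{enumerate}
\item $\Theta(d/\eps^2)$ with incoherent access (Theorem~\ref{thm:incoh} and Lemma~\ref{lem:incoh-lb});
\item $\Theta(d/\eps)$ with coherent access (Theorem~\ref{thm:coh} and Lemma~\ref{lem:coh-lb});
\item $\Theta(\sqrt d/\eps)$ with source-code access (Theorem~\ref{thm:code} and Lemma~\ref{lem:code-lb}).
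\end{enumerate}
\end{theorem}

The upper bounds were first proved by Chen, Wang, and Zhang \cite{CWZ26}. For the lower bounds they invoke, in order, Fawzi, Flammarion, Garivier, and Oufkir \cite{FFGO23}, Regev and Schiff \cite{RS08}, and Jeon and Oh \cite{JO26}. No result of these papers is assumed below. Table~\ref{tab:main} compares the proofs. The main savings are in the incoherent lower bound and the coherent upper bound. The other four arguments are streamlined forms of known ones.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Bound} & \textbf{Earlier Proof} & \textbf{This Paper}\\
\midrule
$O(d/\eps^2)$ & Continuity of Stinespring dilations \cite{CWZ26} & Distance to a line\\
$\Omega(d/\eps^2)$ & Weingarten calculus \cite{FFGO23}, martingales \cite{JO26} & Lemma~\ref{lem:hybrid}(b)\\
\addlinespace
$O(d/\eps)$ & Dyadic scales with error budgets \cite{CWZ26} & A random power\\
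$\Omega(d/\eps)$ & Lower bound for faulty search \cite{RS08} & Lemma~\ref{lem:hybrid}(b)\\
\addlinespace
$O(\sqrt d/\eps)$ & Amplitude estimation \cite{CWZ26} & A random power\\
$\Omega(\sqrt d/\eps)$ & Hybrid argument, Haar-random instance \cite{JO26} & Lemma~\ref{lem:hybrid}(a)\\
\bottomrule
\end{tabular}
\caption{Ingredients of the six bounds in Theorem~\ref{thm:main}.}
\label{tab:main}
\end{table}

\begin{remark}
As in \cite{CWZ26}, failure probability $\delta$ costs a factor $O(\log(1/\delta))$. All three testers below accept $\cU$ with certainty, and the source-code tester makes no controlled queries.
\end{remark}

\subsection{Techniques}

\paragraph{Incoherent access.}
The tester is that of \cite{CWZ26}: it checks whether a maximally entangled state survives the channel. We show that no pure input, entangled or not, fails its own survival test more than $d$ times as often. Related estimates appear in \cite{Wal15} and \cite[Lemma A.3]{FFGO23}, and the Kraus identities involved are standard (see, e.g., \cite{LL26}).

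The lower bound has been the most technical part of the theorem. The proof in \cite{FFGO23} bounds a Kullback--Leibler divergence by Weingarten calculus. The proof in \cite{JO26} shifts the phase of a Haar-random vector, and controls likelihood ratios on a set of good transcripts by martingale concentration. We use a unitary $Z$ that shifts the phase of one \emph{basis} vector. The key observation is that an incoherent tester's input $\ket\psi$ is determined by its transcript. In the analysis we can therefore replace the query $Z$ by the \emph{projector} onto $Z\ket\psi$, and this can only lower the probability of each transcript. For projectors it is the squared errors that add up, which gives $\eps^2/d$ per query.

The hybrid lemma that adds up these errors combines known ideas. Its part (a) is the argument of \cite{BBBV97}. Its part (b) is a common form of Sen's bound for projectors \cite[Lemma 2]{Sen11} and the progress bound of Regev and Schiff \cite[Lemma 5]{RS08}. Applied to transcripts, it plays the role of a chain rule for Hellinger distance (cf.\ \cite{Jay09}).

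\paragraph{Coherent access.}
Take $\cU$ to be the identity $\cI$. In \cite{CWZ26}, a binomial expansion shows that $\norm{\cE^t-\cI}_\diamond$ grows linearly for small $t$. The useful $t$ depends on the unknown distance, so their algorithm tries every dyadic scale, each with its own failure probability. We observe that the \emph{average} of the first $\ceil{4/\eps}$ powers of $\cE$ is $1/2$-far from $\cI$ whenever $\cE$ is $\eps$-far. One call to the incoherent tester then suffices.

This observation is a quantitative form of Wallen's argument \cite{Wal67} for Cox's theorem, which says that $\sup_t\norm{x^t-1}<1$ forces $x=1$ in a normed algebra. Random running times have been used before in quantum search \cite{BBHT98} and Hamiltonian certification \cite{LS25}. For the lower bound we follow a single Kraus operator through the computation, as in \cite{RS08}.

\paragraph{Source-code access.}
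As in \cite{CWZ26}, we speed up the incoherent test quadratically. It is enough to detect that an amplitude is nonzero, so we use a random number of Grover iterations \cite{BBHT98} in place of amplitude estimation. The lower bound is the usual hybrid argument \cite{BBBV97,RAS24,JO26}.

\subsection{Discussion}

The proof gives a common explanation of the three complexities. An $n$-query tester puts total weight at most $n/d$ on some basis vector, and an error can be hidden there.
\begin{itemize}
\item A phase error moves the tester's state by at most $n\eps/\sqrt d$.
\item A decay error whose environment is out of reach moves it by at most $\sqrt{n\eps/d}$.
\item A phase error that is measured after every query moves it by at most $\sqrt{n\eps^2/d}$.
\end{itemize}
In the last two cases the distance is to a subnormalized part of the perturbed run. Certification requires a constant distance, and solving for $n$ gives the hierarchy.

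\subsection{Organization}

Sections~\ref{sec:incoh}, \ref{sec:coh}, and \ref{sec:code} treat the three models in turn, with the following conventions.

We assume $\cU=\cI$. This loses nothing: following each query with $\cU^{-1}$, or replacing $W$ by $(U^\dagger\otimes I)W$, is reversible, preserves diamond distances, and costs no queries. We take $0<\delta\le1/3$, and we omit identities on registers that an operator or channel does not touch.

We use three textbook facts \cite[Chapter 3]{Wat18}.
\begin{enumerate}[label=(F\arabic*)]
\item The diamond norm is submultiplicative, and equals $1$ on channels.
\item $\norm{\cE-\cI}_\diamond=\max_\psi\norm{\cE(\proj\psi)-\proj\psi}_1$, over unit vectors $\ket\psi\in\mathbb C^d\otimes\mathbb C^d$.
\item (Fuchs--van de Graaf) $\norm{\rho-\proj\psi}_1^2\le4(1-\bra\psi\rho\ket\psi)$ for all states $\rho$ and unit vectors $\ket\psi$.
\end{enumerate}

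\section{Incoherent access}\label{sec:incoh}

\subsection{The algorithm}

Let $\ket\Phi=d^{-1/2}\sum_{k=1}^d\ket k_{\mathsf A}\ket k_{\mathsf C}$. For a unit vector $\ket\psi$ on $\mathsf{AC}$, put
\[
r(\psi)=1-\bra\psi\cE(\proj\psi)\ket\psi .
\]

\begin{algorithm}[H]
\caption{\texttt{IncohCert}$(\eps,\delta,\cE)$}\label{alg:incoh}
\begin{algorithmic}[1]
\For{$\ceil{4d\ln(1/\delta)/\eps^2}$ rounds}
\State Prepare $\ket\Phi$, apply $\cE$ to $\mathsf A$, and measure $\{\proj\Phi,\,I-\proj\Phi\}$.
\EndFor
\State Accept if and only if every round gave the first outcome.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:incoh}
Algorithm~\ref{alg:incoh} makes $\ceil{4d\ln(1/\delta)/\eps^2}$ incoherent queries. It always accepts $\cI$, and it accepts with probability at most $\delta$ if $\norm{\cE-\cI}_\diamond\ge\eps$.
\end{theorem}

\begin{proof}
A round gives the second outcome with probability $r(\Phi)$. This is $0$ if $\cE=\cI$. If $\cE$ is $\eps$-far, it is at least $\eps^2/(4d)$ by Lemma~\ref{lem:fid}, so $n$ rounds all pass with probability at most $e^{-n\eps^2/(4d)}$.
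\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:fid}
Every channel $\cE$ satisfies $\norm{\cE-\cI}_\diamond^2\le4d\,r(\Phi)$.
\end{lemma}

\begin{proof}
Let $A_j$ be Kraus operators of $\cE$. Then $r(\psi)=\sum_j\norm{(I-\proj\psi)A_j\ket\psi}^2$ is the sum of the squared distances from the vectors $A_j\ket\psi$ to the line $\mathbb C\ket\psi$. Hence, with the $d\times d$ matrices $B_j=A_j-\bra\Phi A_j\ket\Phi I$,
\[
r(\psi)\le\sum_j\norm{B_j\ket\psi}^2\le\sum_j\tr(B_j^\dagger B_j)=d\sum_j\norm{B_j\ket\Phi}^2=d\,r(\Phi).
\]
Now apply (F2) and (F3).
\end{proof}

The next lemma serves all three lower bounds. After purifying states and deferring measurements, an $n$-query tester is given by an initial unit vector $\ket{a_1}$, isometries $V_1,\dots,V_n$ applied after the queries, and an accepting projector $\Pi$. None of these depends on the oracle. For arbitrary operators $K_t$ on the tester's whole space, define
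\[
\acc(K_1,\dots,K_n)=\norm{\Pi V_nK_n\cdots V_1K_1\ket{a_1}}^2 .
\]
When the $t$-th query applies the unitary $K_t$, this is the acceptance probability. Let $\ket{a_{t+1}}=V_t\ket{a_t}$ be the states of the run in which every query is the identity.

\begin{lemma}[Hybrid lemma]\label{lem:hybrid}
Suppose that $\acc(I,\dots,I)\ge2/3$ and $\acc(K_1,\dots,K_n)\le1/3$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\norm{K_t}\le1$ for all $t$, then $\sum_{t=1}^n\norm{(I-K_t)\ket{a_t}}>1/5$.
\item If $0\preceq K_t\preceq I$ for all $t$, then $\sum_{t=1}^n\bra{a_t}(I-K_t)\ket{a_t}>1/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ket{b_1}=\ket{a_1}$, $\ket{b_{t+1}}=V_tK_t\ket{b_t}$, and $D_t=\norm{\ket{a_t}-\ket{b_t}}$. Then
\[
D_1=0,\qquad D_{t+1}=\norm{\ket{a_t}-K_t\ket{b_t}},\qquad D_{n+1}\ge\sqrt{2/3}-\sqrt{1/3}>1/5,
\]
where the last bound comes from applying $\Pi$. In case (a), the triangle inequality gives $D_{t+1}\le D_t+\norm{(I-K_t)\ket{a_t}}$. In case (b), note that for $\alpha,\beta\in\mathbb C$ and $\lambda\in[0,1]$, convexity gives
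\[
\abs{\alpha-\lambda\beta}^2=\abs{\lambda(\alpha-\beta)+(1-\lambda)\alpha}^2\le\abs{\alpha-\beta}^2+(1-\lambda)\abs\alpha^2 .
\]
Applying this to each coordinate in an eigenbasis of $K_t$ yields $D_{t+1}^2\le D_t^2+\bra{a_t}(I-K_t)\ket{a_t}$. In both cases, sum over $t$.
\end{proof}

\paragraph{Where to hide the error.}
The $d$ projectors $\proj k_{\mathsf A}$ sum to $I$. So, given a tester, we can fix one of them, $P=\proj k_{\mathsf A}$, with
\begin{equation}\label{eq:light}
\sum_{t=1}^n\norm{P\ket{a_t}}^2\le\frac nd .
\end{equation}
Fix also an index $\ell\ne k$, and define the unitary
\begin{equation}\label{eq:Z}
Z=I+(z-1)P,\qquad\text{where }\abs z=1\text{ and }\abs{z-1}=\eps .
\end{equation}
Its channel is $\eps$-far from $\cI$. Indeed, on the input $(\ket k+\ket\ell)/\sqrt2$ it changes the density matrix by $\frac{z-1}2\ket k\!\bra\ell+\frac{\bar z-1}2\ket\ell\!\bra k$, which has trace norm $\eps$.

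\subsection{Lower bound}

\begin{lemma}\label{lem:incoh-lb}
An incoherent tester needs $n>d/(25\eps^2)$ queries, even if $\cE$ is promised to be unitary.
\end{lemma}

\begin{proof}
A transcript $x$ lists the tester's random seed and its outcomes so far.\footnote{For continuous seeds or outcomes, read sums as integrals and probabilities as densities.} By purifying inputs and refining measurements, we may assume that after $x$ the tester queries a pure state $\ket{\psi_x}$ and measures a rank-one POVM $\{\proj{m_{xy}}\}_y$. Let $p_s$ be the probability of the seed $s$. We describe the tester by
\[
\ket{a_1}=\sum_s\sqrt{p_s}\,\ket s\ket{\psi_s},
\qquad
V_t\colon\ket x\ket\phi\mapsto\sum_y\langle m_{xy}|\phi\rangle\,\ket{xy}\ket{\psi_{xy}},
\]
where the factor $\ket{\psi_{xy}}$ is omitted for $t=n$, and by the projector $\Pi$ onto the accepting transcripts. Each $V_t$ is an isometry because $\sum_y\proj{m_{xy}}=I$.

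Take $P$ and $Z$ from \eqref{eq:light} and \eqref{eq:Z}. When every query is $Z$, a complete transcript has amplitude $\sqrt{p_s}\prod\bra{m_{xy}}Z\ket{\psi_x}$, with one factor per round. Its squared modulus is the probability of that transcript, and likewise for $I$ in place of $Z$. Now replace the $t$-th query by the projector
\[
K_t=\sum_x\proj x\otimes Z\proj{\psi_x}Z^\dagger ,
\]
where $x$ ranges over the transcripts of $t-1$ rounds. This multiplies each factor by $\bra{\psi_x}Z^\dagger\ket{\psi_x}$, which has modulus at most $1$. Therefore
\[
\acc(K_1,\dots,K_n)\le\acc(Z,\dots,Z)\le1/3 .
\]
Since $\ket{a_t}$ is a combination of the vectors $\ket x\ket{\psi_x}$, the projector $I-K_t$ annihilates $Z\ket{a_t}$. Thus
\[
\bra{a_t}(I-K_t)\ket{a_t}=\norm{(I-K_t)(I-Z)\ket{a_t}}^2\le\eps^2\norm{P\ket{a_t}}^2 .
\]
Lemma~\ref{lem:hybrid}(b) and \eqref{eq:light} give $1/25<\eps^2n/d$.
\end{proof}

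\section{Coherent access}\label{sec:coh}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{\texttt{CohCert}$(\eps,\delta,\cE)$}\label{alg:coh}
\begin{algorithmic}[1]
\State Let $m=\ceil{4/\eps}$ and $\cM=\frac1m\sum_{t=0}^{m-1}\cE^t$.
\State Return \texttt{IncohCert}$(1/2,\delta,\cM)$. For each query to $\cM$, draw a fresh uniform $t\in\{0,\dots,m-1\}$ and apply $\cE$ to $\mathsf A$ $t$ times.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coh}
Algorithm~\ref{alg:coh} makes at most $(4/\eps)\ceil{16d\ln(1/\delta)}$ coherent queries. It always accepts $\cI$, and it accepts with probability at most $\delta$ if $\norm{\cE-\cI}_\diamond\ge\eps$.
\end{theorem}

\begin{proof}
If $\cE=\cI$, then $\cM=\cI$. If $\cE$ is $\eps$-far from $\cI$, then $\cM$ is $1/2$-far by Lemma~\ref{lem:avg}. A query to $\cM$ costs at most $m-1<4/\eps$ queries to $\cE$. Apply Theorem~\ref{thm:incoh}.
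\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:avg}
If $\eta=\norm{\cE-\cI}_\diamond\ge4/m$, then $\cM=\frac1m\sum_{t=0}^{m-1}\cE^t$ satisfies $\norm{\cM-\cI}_\diamond\ge1/2$.
\end{lemma}

\begin{proof}
The sum $(\cE-\cI)\circ\cM$ telescopes, so
\[
\cE-\cI=(\cE-\cI)\circ(\cI-\cM)+\frac{\cE^m-\cI}m .
\]
By (F1), $\eta\le\eta\norm{\cI-\cM}_\diamond+2/m$. Since $2/m\le\eta/2$, the claim follows.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:coh-lb}
A coherent tester needs $n>2d/(25\eps)$ queries.
\end{lemma}

\begin{proof}
Take $P=\proj k$ from \eqref{eq:light} and $\ell\neq k$. Let $\cE$ have the Kraus operators
\[
K=I-\tfrac\eps2P,\qquad L=\sqrt q\,\ket\ell\!\bra k,\qquad\text{where }q=1-(1-\tfrac\eps2)^2\ge\tfrac\eps2 .
\]
This channel sends $\ket k$ to $\ket\ell$ with probability $q$, so $\norm{\cE-\cI}_\diamond\ge2q\ge\eps$. The probability of accepting it is the sum of $\acc(K_1,\dots,K_n)$ over all choices $K_t\in\{K,L\}$. In particular, $\acc(K,\dots,K)\le1/3$. As $0\preceq K\preceq I$, Lemma~\ref{lem:hybrid}(b) and \eqref{eq:light} give $1/25<\eps n/(2d)$.
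\end{proof}

\section{Source-code access}\label{sec:code}

\subsection{The algorithm}

Define
\[
\ket v=W_{\mathsf{AB}}\ket\Phi_{\mathsf{AC}}\ket0_{\mathsf B},\qquad
Q=\proj\Phi_{\mathsf{AC}}\otimes I_{\mathsf B},\qquad
G=(2\proj v-I)(2Q-I).
\]
We have $2\proj v-I=WRW^\dagger$, where $R$ is the known reflection about $\ket\Phi\ket0$. To control $G$ it suffices to control $R$ and $2Q-I$, so controlled-$G$ costs two uncontrolled queries.

\begin{algorithm}[H]
\caption{\texttt{SourceCodeCert}$(\eps,\delta,W)$}\label{alg:code}
\begin{algorithmic}[1]
\State Let $m=\ceil{4\sqrt d/\eps}$.
\For{$\ceil{4\ln(1/\delta)}$ rounds}
\State Draw a uniform $t\in\{0,\dots,m-1\}$ and apply controlled-$G^t$ to $\ket+\ket v$.
\State Measure the control qubit in the basis $\{\ket+,\ket-\}$.
\EndFor
\State Accept if and only if every outcome was $+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:code}
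Algorithm~\ref{alg:code} makes $O(\sqrt d\log(1/\delta)/\eps)$ queries to $W$ and $W^\dagger$. It always accepts if $\cE=\cI$, and it accepts with probability at most $\delta$ if $\norm{\cE-\cI}_\diamond\ge\eps$.
\end{theorem}

\begin{proof}
A round costs $2t+1<2m$ queries. Write $\ket v=\cos\theta\ket{e_0}+\sin\theta\ket{e_1}$, where $\theta\in[0,\pi/2]$ and $\ket{e_0},\ket{e_1}$ are unit vectors in the range and the kernel of $Q$. Then $\sin^2\theta=r(\Phi)$. On the real plane spanned by $\ket{e_0}$ and $\ket{e_1}$, the operator $G$ is a product of reflections in two lines at angle $\theta$, hence a rotation by $2\theta$. So a round gives the outcome $-$ with probability
\[
p=\frac1m\sum_{t=0}^{m-1}\frac{\norm{\ket v-G^t\ket v}^2}4=\frac12-\frac1{2m}\sum_{t=0}^{m-1}\cos2t\theta .
\]
If $\cE=\cI$, then $\theta=0$ and $p=0$. If $\cE$ is $\eps$-far, then $\sin\theta\ge\eps/(2\sqrt d)\ge2/m$ by Lemma~\ref{lem:fid}. Summing the geometric series gives $\abs{\sum_{t<m}e^{2it\theta}}\le1/\sin\theta\le m/2$. Hence $p\ge1/4$, and all rounds pass with probability at most $(3/4)^{4\ln(1/\delta)}\le\delta$.
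\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:code-lb}
A source-code tester needs $n>\sqrt d/(5\eps)$ queries, even if $\cE$ is promised to be unitary.
\end{lemma}

\begin{proof}
Take $P$ and $Z$ from \eqref{eq:light} and \eqref{eq:Z}. The tester must accept $W=I$ and reject $W=Z\otimes I_{\mathsf B}$. In the second case each query $K_t$ is $Z$ or $Z^\dagger$, possibly controlled, so $\norm{(I-K_t)\ket{a_t}}\le\eps\norm{P\ket{a_t}}$. By Lemma~\ref{lem:hybrid}(a), the Cauchy--Schwarz inequality, and \eqref{eq:light},
\[
\frac15<\eps\sum_{t=1}^n\norm{P\ket{a_t}}\le\frac{\eps n}{\sqrt d}.\qedhere
\]
\end{proof}

\end{document}
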